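# Consistent Estimation of the Central Extreme Subspace: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central extreme subspace (CES) is the smallest linear reduction of $p$ predictors that is sufficient for the tail of a response. Contour projected directional regression estimates it consistently when the predictors are elliptical, two tail moments converge and reveal the whole CES, and the dimension is below $p/2-1$. We ask when consistent estimation is possible at all, for a continuous response and predictors with a density. For known dimension, we construct one estimator that is strongly consistent under the earlier hypotheses. It remains so without them if the tail bias is $O(\omega)$ and the predictor density is elliptical or has $L^1$ modulus of continuity $O(\rho)$. Here $\omega$ and $\rho$ are prescribed and may vanish arbitrarily slowly. Under these two conditions, its error is eventually at most twice that of any given pilot estimator. For models defined by arbitrary sets of bias bounds and moduli, we then give necessary and sufficient conditions for a consistent estimator to exist, with known and with unknown dimension. The estimators are theoretical constructions, and no computational efficiency is claimed.

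**Keywords and phrases:** conditional extremes, elliptically contoured distribution, exhaustiveness, strong consistency, sufficient dimension reduction.

## 1. Introduction

Inference on conditional extremes rests on a small part of the sample, so a reduction of the predictors is valuable even in moderate dimension. Gardes (2018) and Aghbalou et al. (2024) formulated versions of sufficient dimension reduction for this purpose. Chen & Zeng (in press), hereafter CZ, defined the *central extreme subspace* (CES) and estimated it by their COPES methods, which tolerate heavy-tailed predictors.

The main guarantee of CZ, their Theorem 5(iii), is the consistency of COPES-DR for a CES of known dimension $d^*$. It requires elliptical predictors, convergence of tail moments, and $d^*<p/2-1$. It also requires exhaustiveness, meaning that the first two limiting moments reveal every direction of the CES. Exhaustiveness fails in simple models with normal predictors, as Example 1 shows. It is therefore natural to ask which assumptions the problem itself needs.

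In this paper, we answer this question in terms of the *tail bias*, the approximation error that tends to zero in the definition of the CES. We collect the distributions that are compatible with the data. We then score each subspace by the smallest weighted tail bias that it has under any of them.

We make three contributions. First, Theorem 1 extends the consistency result of CZ. A single estimator is strongly consistent under their hypotheses. It is also strongly consistent without ellipticity, moment convergence, exhaustiveness or a restriction on the known $d^*$, once prescribed orders of decay hold for the tail bias and, in the non-elliptical case, for the modulus of the density. Logarithmic orders are enough. Second, given an explicit bound on the tail bias, we can either allow every predictor density (Theorem 2) or estimate $d^*$ as well (Theorem 3). Third, Theorem 4 shows that these sufficient conditions are also necessary for models defined by sets of bias bounds and moduli. In particular, existence of the CES does not by itself make it estimable, even for standard normal predictors and $d^*=1$.

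The closest earlier works are CZ and Aghbalou et al. (2024), both based on tail inverse moments and linearity-type conditions. Other approaches impose a model on the response, such as a tail single-index model (Xu et al. 2022), an inverse regression model (Bousebata et al. 2023), or a known link (Chen & Zhou 2026). Our methods draw on general ideas from elsewhere. Topological criteria for consistency go back to Le Cam & Schwartz (1960) and Dembo & Peres (1994). Minimizing a semicontinuous functional over a confidence set is the device of Donoho (1988). Lemma 2 is related to the stability of conditional independence in total variation (Lauritzen 2024). One lower bound hides dependence at a fine scale, as in Shah & Peters (2020), using random signs in the manner of Robins et al. (2009).

Section 2 reviews the background. Section 3 introduces regular families of predictor densities, and Section 4 constructs the criterion. Section 5 states the estimators and their asymptotic theory. All proofs are in the Supplementary Material at the end of the paper.

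## 2. Background

### 2.1 Notations

The dimension $p\ge2$ is fixed. For a subspace $\mathcal S\subseteq\mathbb R^p$, let $\Pi_{\mathcal S}$ be the orthogonal projection onto it, and put $D(\mathcal S,\mathcal S')=\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|_F$. The compact set of $d$-dimensional subspaces is $\mathcal G_d$. For $B\in\mathbb R^{p\times d}$ with orthonormal columns and $h\in L^1(\mathbb R^p)$, let $R_Bh$ be the density of the image of $h(x)\,dx$ under $x\mapsto B^\top x$. Then $\|R_Bh\|_1\le\|h\|_1$. We write $Q\varphi=\int\varphi\,dQ$.

A *rate* is a nondecreasing function $\omega:(0,1]\to[0,\infty]$ with $\omega(0+)=0$. A *modulus* is a finite, positive, concave rate.

**Definition 1.** A set of rates is *uniform* if its pointwise supremum is a rate. It has a *common order* if there is one rate $\omega_0$ such that each member is $O\{\omega_0(t)\}$ as $t\to0$.

A uniform set has a common order. The set $\{Ct^a:C,a>0\}$ has the common order $1/\log(e/t)$ but is not uniform. The set of all rates has no common order, nor does the set of all moduli.

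### 2.2 Central extreme subspace

By a *law* we mean a distribution $P$ of $(X,Y)\in\mathbb R^p\times\mathbb R$ under which $X$ has a density $f$ and $Y$ has a continuous distribution function $F_Y$. Let $U=1-F_Y(Y)$. For $0<t\le1$, define
$$
g_t(x)=t^{-1}\Pr(U\le t\mid X=x),\qquad Q_t^P(dx)=g_t(x)f(x)\,dx .
$$
Thus $Q_t^P$ is the distribution of $X$ given that $Y$ exceeds its $(1-t)$-quantile. The *tail bias* of $\mathcal S$ is
$$
\delta_P(t,\mathcal S)=\inf_\gamma\ \operatorname{ess\,sup}|g_t(X)-\gamma(\Pi_{\mathcal S}X)|\le 1/t,
$$
where $\gamma$ ranges over measurable functions. Taking $\gamma(\Pi_{\mathcal S}X)=\mathbb E\{g_t(X)\mid\Pi_{\mathcal S}X\}$ loses at most a factor of two.

Definitions 1 and 2 of CZ, with conditional probabilities understood almost surely, therefore read as follows. A subspace $\mathcal S$ is an *extreme dimension reduction* (EDR) subspace if $\delta_P(t,\mathcal S)\to0$ as $t\to0$. The CES is an EDR subspace contained in all others. We assume that the true law has a CES, denote it by $\mathcal S^*$, and put $d^*=\dim\mathcal S^*$.

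For every $u\perp\mathcal S$, the definition of the tail bias gives
$$
|g_t(x+u)-g_t(x)|\le2\delta_P(t,\mathcal S)\quad\text{for almost all $x$ with } f(x)f(x+u)>0. \tag{2.1}
$$

### 2.3 Elliptically contoured distribution and COPES

An elliptically contoured (EC) vector has the form $X=\mu+R\Sigma^{1/2}\Theta$. Here $\Theta$ is uniform on the unit sphere, $R>0$ is independent of $\Theta$, and $\Sigma$ is positive definite with trace $p$. The distribution determines $\mu$ and $\Sigma$. The contour projection is $\overrightarrow X=(X-\mu)/\|\Sigma^{-1/2}(X-\mu)\|$. Consider the following condition.

**(CZ)** $X$ is EC, $\mathbb E\|X-\mu\|^{-2}<\infty$, and $d^*<p/2-1$. The limits
$$
\nu=\lim_{t\to0}\mathbb E(\overrightarrow X\mid U\le t),\qquad T=\lim_{t\to0}\mathbb E(\overrightarrow X\overrightarrow X^\top\mid U\le t)
$$
exist. With $\tau$ the median eigenvalue of $\Sigma^{-1/2}T\Sigma^{-1/2}$, the subspace $\mathcal S_{\rm eDR}=\Sigma^{-1}\operatorname{span}(T-\nu\nu^\top-\tau\Sigma)$ equals $\mathcal S^*$.

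The hypotheses of Theorem 5(iii) of CZ imply (CZ). The negative moment follows from their Assumption (A3), read for the centered predictor. The last equality is their standing exhaustiveness assumption.

**Example 1.** Let $X\sim N(0,I_p)$ with $p\ge3$, and let $Y=X_1+\sin X_2$. The tail bias of $\operatorname{span}(e_1,e_2)$ is zero, and (2.1) shows that this subspace is the CES. For $j\ge2$ and $\varepsilon>0$,
$$
\Pr(|X_j|>\varepsilon y\mid Y>y)\le\frac{\Pr(X_1>y-1)\Pr(|X_j|>\varepsilon y)}{\Pr(X_1>y+1)}\to0 .
$$
Hence $\nu=e_1$, $T=e_1e_1^\top$ and $\tau=0$, so that $\mathcal S_{\rm eDR}=\{0\}$. The SIR and SAVE versions of COPES recover only $e_1$ at the population level.

## 3. Regular families of predictor densities

A sample locates its law, with a guaranteed error, in the weak topology. We therefore need the tail bias to behave well under weak limits. The following property of the predictors ensures this, with no restriction on the response.

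**Definition 2.** A family $\mathcal F$ of densities is *regular* if the following hold whenever $f_n\in\mathcal F$ converge weakly to a probability density $f$:

1. $f\in\mathcal F$;
2. $\|R_{B_n}(\varphi f_n)-R_B(\varphi f)\|_1\to0$ for all $\varphi\in C_c(\mathbb R^p)$, all $1\le d<p$, and all $p\times d$ matrices $B_n\to B$ with orthonormal columns.

**Lemma 1.** *The family of all EC densities is regular. For every rate $\rho$, so is*
$$
\mathcal F(\rho)=\{f:\ \|f(\cdot+u)-f\|_1\le\rho(\|u\|)\text{ for }0<\|u\|\le1\}.
$$

**Lemma 2.** *Let the laws $P_n$ have predictor densities in one regular family, and let $P$ be a law. Fix $t$. If $Q_1^{P_n}\to Q_1^P$ and $Q_t^{P_n}\to Q_t^P$ weakly, and $\mathcal S_n\to\mathcal S$, then*
$$
\delta_P(t,\mathcal S)\le\liminf_n\delta_{P_n}(t,\mathcal S_n).
$$

## 4. The minimum bias criterion

### 4.1 Compatible laws

Let $(X_i,Y_i)$, $i\ge1$, be independent with law $P$. Write $X_{(1)},\dots,X_{(n)}$ for the first $n$ predictors, sorted by decreasing response. Put $\Gamma_n=\{i/n:i\in\mathbb Z,\ |i|\le n^2\}$ and $\theta_a(x)=(x-a)/\|x-a\|$, with $\theta_a(a)=0$. Let $\mathcal A_n$ consist of

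- the indicators of the boxes $\prod_j(a_j,b_j]$ with endpoints in $\Gamma_n\cup\{\pm\infty\}$;
- the monomials of degree at most $n$ in the coordinates of $\theta_a(x)$, for $a\in\Gamma_n^p$.

These functions are bounded by one, and their number is polynomial in $n$. Let $\widehat Q_k\varphi$ be $k^{-1}\sum_{i\le k}\varphi(X_{(i)})$, rounded to a nearest multiple of $1/n$. The set of *compatible laws* is
$$
\mathcal B_n=\Big\{P':\ |Q^{P'}_{k/n}\varphi-\widehat Q_k\varphi|\le\frac{\log n}{\sqrt k}\ \text{ for all }\varphi\in\mathcal A_n,\ \sqrt n\le k\le n\Big\}.
$$
Because of the rounding, $\mathcal B_n$ takes finitely many values. Any choice based on it is therefore measurable.

**Lemma 3.** *Almost surely, $P\in\mathcal B_n$ for all large $n$. On this event, any $P_n\in\mathcal B_n$ satisfy $Q_t^{P_n}\to Q_t^P$ weakly for every $t\in(0,1]$.*

### 4.2 The criterion

Fix positive rates $\omega$ and $\rho$. Let $\mathcal F_1$ be the family of EC densities, and let $\mathcal F_m=\mathcal F(m\rho)$ for $m\ge2$. Let $\widehat m$ be the smallest $m$ for which some compatible law has its predictor density in $\mathcal F_m$, with $\widehat m=1$ if there is none. With $h_n=\lceil\sqrt n\rceil/n$, define
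$$
L_n(\mathcal S)=\inf_{P'}\ \sup_{h_n\le t\le1}\frac{\delta_{P'}(t,\mathcal S)}{\omega(t)},\qquad
L(\mathcal S)=\sup_{0<t\le1}\frac{\delta_P(t,\mathcal S)}{\omega(t)}.
$$
The infimum is over $P'\in\mathcal B_n$ with predictor density in $\mathcal F_{\widehat m}$. We use two assumptions.

**(B1)** The density $f$ is EC, or $\|f(\cdot+u)-f\|_1=O\{\rho(\|u\|)\}$ as $u\to0$.

**(B2)** $\delta_P(t,\mathcal S^*)=O\{\omega(t)\}$ as $t\to0$.

The implied constants need not be known. For example, take $\omega(t)=\rho(t)=1/\log(e/t)$. Then (B1) covers every density of bounded variation, and every density with a positive fractional order of smoothness in $L^1$, however heavy or asymmetric its tails. Assumption (B2) covers every polynomially decaying tail bias. It holds in Example 1 and in all four simulation models of CZ, where the tail bias is $O(t)$.

**Lemma 4.** *Under (B1), the following hold almost surely.*

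1. *For all large $n$, $\widehat m=\min\{m:f\in\mathcal F_m\}$, and $L_n(\mathcal S)\le L(\mathcal S)$ for all $\mathcal S$.*
2. *If $\mathcal S_n\to\mathcal S$ along a subsequence, then $\liminf L_n(\mathcal S_n)\ge L(\mathcal S)$ along that subsequence.*

If $L(\mathcal S)<\infty$, then $\mathcal S$ is an EDR subspace and so contains $\mathcal S^*$. This is why (B2) removes the need for exhaustiveness.

## 5. Estimation and asymptotic theory

### 5.1 Estimation with known dimension

Let $1\le d^*\le p-1$ be known, and define
$$
\mathcal C_n=\Big\{\mathcal S\in\mathcal G_{d^*}:\ L_n(\mathcal S)\le\inf_{\mathcal G_{d^*}}L_n+1\Big\}.
$$
Let $\widetilde{\mathcal S}_n\in\mathcal G_{d^*}$ be any pilot estimator, consistent or not. Our estimator $\widehat{\mathcal S}_n$ is a point of the closure of $\mathcal C_n$ nearest to $\widetilde{\mathcal S}_n$, with ties broken lexicographically in the entries of the projection matrix.

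**Theorem 1.** *Assume one of the following:*

*(a) Assumptions (B1) and (B2) hold;*

*(b) Condition (CZ) holds;*

*(c) $X$ is EC, $f$ is positive on an open convex set and zero outside it, $d^*<p/2$, and $\operatorname{ess\,sup}|g_t(X)-g(X)|\to0$ as $t\to0$ for some function $g$.*

*Then, almost surely,*
$$
D(\widehat{\mathcal S}_n,\mathcal S^*)\le\sup_{\mathcal S\in\mathcal C_n}D(\mathcal S,\mathcal S^*)\to0 .
$$
*Under (a), almost surely for all large $n$, we also have $\mathcal S^*\in\mathcal C_n$ and*
$$
D(\widehat{\mathcal S}_n,\mathcal S^*)\le2D(\widetilde{\mathcal S}_n,\mathcal S^*). \tag{5.1}
$$

Case (b) covers the setting of Theorem 5(iii) of CZ, with almost sure convergence. Case (a) needs no tail limit. The exceedances may escape to infinity, concentrate or oscillate as the threshold rises, and $g_t$ need only be measurable. By (5.1), taking COPES as the pilot retains its $\sqrt k$ rate whenever it has that rate and (a) holds. Case (c) treats proportional tails in the sense of Einmahl et al. (2016), with neither exhaustiveness nor an order for the bias.

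### 5.2 Estimation for an arbitrary predictor density

An explicit bound on the tail bias makes (B1) unnecessary.

**(B3)** $\delta_P(t,\mathcal S^*)\le\omega(t)$ for all $t\in(0,1]$.

Let $\widehat f$ be the histogram of the predictors on cubes of side $n^{-1/(2p)}$. On each cube, let $\widehat r_t$ be the fraction of its observations whose responses are among the $\lceil nt\rceil$ largest in the sample, with $0/0=0$. Enumerate the rationals in $(0,1)$ as $t_1,t_2,\dots$, and let $\phi$ be the $N(0,I_p)$ density. Writing $x_u=x+\Pi_{\mathcal S^\perp}u$, put
$$
V_n(\mathcal S)=\sum_{j\ge1}2^{-j}\iint\big\{\widehat r_{t_j}(x)-\widehat r_{t_j}(x_u)-2t_j\omega(t_j)\big\}_+\min\{\widehat f(x),\widehat f(x_u)\}\,\phi(u)\,dx\,du .
$$

**Theorem 2.** *Assume (B3), and let $d^*$ be known. For every predictor density, any minimizer of $V_n$ over $\mathcal G_{d^*}$ converges to $\mathcal S^*$ almost surely.*

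### 5.3 Determination of structural dimension

Let $\overline{\mathcal S}_n$ be a subspace of smallest dimension satisfying $L_n(\mathcal S)\le1$, or $\mathbb R^p$ if there is none.

**Theorem 3.** *Under (B1) and (B3), almost surely, $\dim\overline{\mathcal S}_n=d^*$ for all large $n$, and $D(\overline{\mathcal S}_n,\mathcal S^*)\to0$.*

### 5.4 Necessary and sufficient conditions

Let $\mathcal W$ be a nonempty set of rates and $\mathcal M$ a nonempty set of moduli. The model $\mathcal P(\mathcal W,\mathcal M)$ consists of the laws that have a CES and satisfy both of the following:

- $\delta_P(\cdot,\mathcal S^*)\le\omega$ for some $\omega\in\mathcal W$;
- (B1) holds for some $\rho\in\mathcal M$.

Let $\mathcal P_d(\mathcal W,\mathcal M)$ be the submodel with $d^*=d$. The CES is *estimable* on a model if some estimator converges to it in probability under every law in the model.

**Theorem 4.** *(i) Let $1\le d\le p-1$. The CES is estimable on $\mathcal P_d(\mathcal W,\mathcal M)$ if and only if either $\mathcal W$ is uniform, or each of $\mathcal W$ and $\mathcal M$ has a common order.*

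*(ii) The CES is estimable on $\mathcal P(\mathcal W,\mathcal M)$ if and only if $\mathcal W$ is uniform and $\mathcal M$ has a common order.*

*In each estimable case, there is a strongly consistent estimator.*

Table 1: Estimability of the CES.

| Bias bounds $\mathcal W$ | $\mathcal M$ has a common order | $\mathcal M$ has no common order |
|---|---|---|
| Uniform | Yes, even with $d^*$ unknown | Only with $d^*$ known |
| Common order, not uniform | Only with $d^*$ known | No |
| No common order | No | No |

The negative results in the first column use only standard normal predictors, so that column also describes the purely elliptical model. Every density satisfies (B1) for some modulus, so the second column describes the model with unrestricted densities. The last row shows that the moment and exhaustiveness conditions of CZ cannot simply be deleted. Among restrictions given by a set of bias bounds, a common order is exactly what is needed to replace them.

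**Remark 1.** These results concern consistency. We prove no convergence rate beyond the one inherited through (5.1), and we give no efficient algorithm for computing $L_n$.

## Supplementary Material

### S1. Proofs of Lemmas 1–4

**Proof of Lemma 1.** *The EC family.* Let the laws of $\mu_n+R_n\Sigma_n^{1/2}\Theta$ converge weakly to a law with density $f$. The coordinates of $\mu_n$ are medians of tight sequences, so $\mu_n$ is bounded. The largest eigenvalue of $\Sigma_n$ is at least one. Projecting on its eigenvector shows that $R_n$ is tight.

Along a subsequence, $\mu_n\to\mu$, $\Sigma_n\to\Sigma$ and $R_n\to R$ in distribution. The limit is the law of $\mu+R\Sigma^{1/2}\Theta$. Since it has a density, $\Sigma$ is nonsingular and $R>0$ almost surely. Thus $f$ is EC. Uniqueness of the parameters gives convergence along the whole sequence.

For nonsingular $M$, weight the law of $\mu+M\Theta$ by $\varphi$, and let $q(\mu,M,B)$ be the density of its image under $B^\top$. We claim that $q$ is continuous into $L^1$. Put $H=(B^\top MM^\top B)^{1/2}$ and $O=M^\top BH^{-1}$. Then $O$ has orthonormal columns and
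$$
B^\top(\mu+M\Theta)=B^\top\mu+HO^\top\Theta .
$$
As $d<p$, the vector $O^\top\Theta$ has density $c(1-\|y\|^2)^{(p-d)/2-1}$ on the open unit ball. The conditional mean of $\varphi(\mu+M\Theta)$ given $O^\top\Theta=y$ is an average over a sphere. It is bounded, and it is jointly continuous in $y$ and the parameters.

When the parameters converge, both the weighted and the unweighted image densities therefore converge almost everywhere. The unweighted ones converge in $L^1$ by Scheffé's lemma, and they dominate the weighted ones up to the factor $\|\varphi\|_\infty$. This proves the claim.

Finally, $R_{B_n}(\varphi f_n)=\mathbb E\,q(\mu_n,R_n\Sigma_n^{1/2},B_n)$. A Skorokhod representation of $R_n\to R$ and bounded convergence give part 2 of Definition 2.

*The family $\mathcal F(\rho)$.* The norm $\|f(\cdot+u)-f\|_1$ is a supremum of weakly continuous functionals of $f$, which gives part 1. Let $K_b$ be a continuous density supported in the ball of radius $b$. Then $f_n*K_b\to f*K_b$ pointwise, and hence in $L^1$ by Scheffé's lemma. It follows that $\limsup\|f_n-f\|_1\le2\rho(b)$ for every $b\le1$, so $f_n\to f$ in $L^1$. The map $B\mapsto R_Bh$ is continuous into $L^1$ for $h\in C_c$, and by approximation for all $h\in L^1$. Part 2 follows. ∎

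**Proof of Lemma 2.** If $\dim\mathcal S=p$, the left side is zero. Suppose $1\le\dim\mathcal S<p$, and choose orthonormal bases $B_n\to B$. Let $\varepsilon$ exceed the lower limit. Along a subsequence there are functions $\gamma_n$ with values in $[0,1/t]$ such that, for every $\varphi\in C_c$,
$$
\Big|Q_t^{P_n}\varphi-\int\gamma_n(z)R_{B_n}(\varphi f_n)(z)\,dz\Big|\le\varepsilon\int|\varphi|f_n .
$$
Pass to a further subsequence on which $\gamma_n\to\gamma$ weak-$*$ in $L^\infty$. By regularity we may take limits, which gives
$$
\Big|\int\varphi(x)\{g_t(x)-\gamma(B^\top x)\}f(x)\,dx\Big|\le\varepsilon\int|\varphi|f .
$$
Since $C_c$ is dense in $L^1(f\,dx)$, we obtain $|g_t(X)-\gamma(B^\top X)|\le\varepsilon$ almost surely. For $\dim\mathcal S=0$, the same argument applies with constants $\gamma_n$. ∎

**Proof of Lemma 3.** Let $N_k=\#\{i\le n:U_i\le k/n\}$. The sums $\sum_{i\le k}\varphi(X_{(i)})$ and $\sum_{i\le n}\varphi(X_i)I(U_i\le k/n)$ differ by at most $|N_k-k|$. The second sum has mean $kQ_{k/n}^P\varphi$. Both it and $N_k$ are sums of independent variables bounded by one, with total variance at most $k$.

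For $k\ge\sqrt n$, Bernstein's inequality shows that each deviates from its mean by more than $\sqrt k(\log n)/3$ with probability at most $2\exp(-c\log^2n)$. The rounding error is at most $1/n$. A union bound over $k$ and $\varphi$, followed by the Borel–Cantelli lemma, proves the first statement.

If $P,P_n\in\mathcal B_n$, then
$$
|Q^{P_n}_{k/n}\varphi-Q^P_{k/n}\varphi|\le2k^{-1/2}\log n,\qquad\varphi\in\mathcal A_n,\quad \sqrt n\le k\le n. \tag{S.1}
$$
Take $k=\lceil nt\rceil$. Under any law, the total variation distance between $Q_t$ and $Q_{k/n}$ is at most $1-nt/k$, which tends to zero. Thus the distribution functions of $Q_t^{P_n}$ and $Q_t^P$ differ by $o(1)$ uniformly on $\Gamma_n^p$. The latter function is continuous, so weak convergence follows. ∎

**Proof of Lemma 4.** Work on the event of Lemma 3. By (B1), $m^*=\min\{m:f\in\mathcal F_m\}$ is finite, and eventually $\widehat m\le m^*$. If $\widehat m=m<m^*$ infinitely often, Lemma 3 and regularity give $f\in\mathcal F_m$, a contradiction. Hence $P$ is eventually admissible in the infimum defining $L_n$. This proves part 1.

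For part 2, choose admissible laws $P_n$ that attain $L_n(\mathcal S_n)$ to within $1/n$. Each fixed $t$ eventually exceeds $h_n$. Lemmas 2 and 3 then give $\delta_P(t,\mathcal S)/\omega(t)\le\liminf L_n(\mathcal S_n)$. Take the supremum over $t$. ∎

### S2. Proof of Theorem 1

Work on the event of Lemma 3. Let $\mathcal S_n\in\mathcal C_n$ converge to $\mathcal S$ along a subsequence. By compactness, the first assertion follows once we show that $\mathcal S=\mathcal S^*$.

*Case (a).* Assumption (B2) and the bound $\delta_P\le1/t$ give $L(\mathcal S^*)<\infty$. By Lemma 4, $L(\mathcal S)\le L(\mathcal S^*)+1$. Thus $\mathcal S$ is an EDR subspace of dimension $d^*$, and so equals $\mathcal S^*$.

In particular, approximate minimizers of $L_n$ converge to $\mathcal S^*$. Lemma 4 then yields $\liminf_n\inf_{\mathcal G_{d^*}}L_n\ge L(\mathcal S^*)$. Since $L_n(\mathcal S^*)\le L(\mathcal S^*)$ eventually, we have $\mathcal S^*\in\mathcal C_n$ for large $n$. Therefore $D(\widehat{\mathcal S}_n,\widetilde{\mathcal S}_n)\le D(\mathcal S^*,\widetilde{\mathcal S}_n)$, which gives (5.1).

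*A step common to (b) and (c).* In both cases $\widehat m=1$ eventually. Put $\ell_n=\sup_{t\ge h_n}\delta_P(t,\mathcal S^*)/\omega(t)$. For fixed $t_0$ and large $n$,
$$
\omega(h_n)\ell_n\le\sup_{t\le t_0}\delta_P(t,\mathcal S^*)+\frac{\omega(h_n)}{t_0\,\omega(t_0)} .
$$
Hence $\omega(h_n)\ell_n\to0$. Since $L_n(\mathcal S_n)\le\ell_n+1$, there are $P_n\in\mathcal B_n$ with EC predictors such that
$$
\varepsilon_n:=\delta_{P_n}(h_n,\mathcal S_n)\le\omega(h_n)(\ell_n+2)\to0 .
$$
By Lemma 3 and the proof of Lemma 1, their parameters satisfy $\mu_n\to\mu$ and $\Sigma_n\to\Sigma$.

Let $\mathcal V=\Sigma^{1/2}\mathcal S$, and let $O$ be any orthogonal matrix that fixes $\mathcal V$ pointwise. Choose orthogonal matrices $O_n\to O$ that fix $\Sigma_n^{1/2}\mathcal S_n$ pointwise. The map
$$
A_n(x)=\mu_n+\Sigma_n^{1/2}O_n\Sigma_n^{-1/2}(x-\mu_n)
$$
preserves both $\Pi_{\mathcal S_n}x$ and the predictor distribution under $P_n$. With $Q_n=Q_{h_n}^{P_n}$, it follows that for bounded measurable $\varphi$,
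$$
|Q_n(\varphi\circ A_n)-Q_n\varphi|\le2\varepsilon_n\|\varphi\|_\infty. \tag{S.2}
$$

*Case (b).* The EC representation gives $\Pr\{0<\pm(X_j-\mu_j)\le r\}\ge cr$ for small $r$. The coordinates of $\mu_n$ are marginal medians under $P_n$. Applying (S.1) with $k=n$ to coordinate half-spaces therefore gives $\|\mu_n-\mu\|=O(n^{-1/2}\log n)$.

Let $a_n\in\Gamma_n^p$ be nearest to $\mu$, and let $J_n$ be a grid cube centered at $a_n$ with side of order $n^{-1/3}$. The negative moment in (CZ) gives
$$
Q_{h_n}^P(J_n)\le\Pr(X\in J_n)/h_n=O(n^{-1/6}).
$$
By (S.1), $Q_n(J_n)\to0$ as well. Outside $J_n$, the maps $\theta_\mu$, $\theta_{\mu_n}$ and $\theta_{a_n}$ differ uniformly by $o(1)$.

Now apply (S.1) to the monomials in $\theta_{a_n}$. It shows that the law of $\theta_{\mu_n}$ under $Q_n$ and the law of $\theta_\mu$ under $Q^P_{h_n}$ have the same weak limit along a further subsequence. By (S.2), the corresponding limit law of $\Sigma^{-1/2}\overrightarrow X$ is invariant under every $O$ that fixes $\mathcal V$ pointwise.

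This limit has mean $\nu_0=\Sigma^{-1/2}\nu$ and second moment $T_0=\Sigma^{-1/2}T\Sigma^{-1/2}$. Invariance implies that $\nu_0\in\mathcal V$ and that $T_0$ acts as a scalar on $\mathcal V^\perp$. Since $\dim\mathcal V^\perp>p/2$, that scalar is the median eigenvalue $\tau$. Consequently,
$$
\Sigma^{1/2}\mathcal S^*=\operatorname{span}(T_0-\nu_0\nu_0^\top-\tau I)\subseteq\mathcal V .
$$
The dimensions agree, so $\mathcal S=\mathcal S^*$.

*Case (c).* By (S.1), $Q_n$ converges weakly to $gf\,dx$. Use the coordinates $\Sigma^{-1/2}(x-\mu)$, in which the open convex set of (c) is a centered ball or $\mathbb R^p$. Taking limits in (S.2) shows that $g$ is invariant under every $O$ that fixes $\mathcal V$ pointwise.

By uniform convergence, $g$ is also a function of the projection on $\mathcal V^*=\Sigma^{1/2}\mathcal S^*$. As $d^*<p/2$, there is a nonzero $u\in\mathcal V^\perp\cap\mathcal V^{*\perp}$, and the distributional derivative $\partial_ug$ vanishes on the open set. The vectors $Ou$ span $\mathcal V^\perp$, so $\partial_vg=0$ there for all $v\in\mathcal V^\perp$. By convexity, $g$ is a function of the projection on $\mathcal V$. Uniform convergence now makes $\mathcal S$ an EDR subspace, and hence $\mathcal S=\mathcal S^*$. ∎

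### S3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $r_t=tg_t$, and define $V$ as $V_n$ with $(r_t,f)$ in place of $(\widehat r_t,\widehat f)$.

Cubic histograms with side $b\to0$ and $nb^p\to\infty$ are strongly $L^1$ consistent for every density (Devroye & Györfi 1985, Chapter 3). The same proof applies to the histogram of the points with $U_i\le t$, normalized by $n$, as an estimator of $r_tf$. Indeed, its expected error tends to zero, and one observation changes the error by at most $2/n$. Using ranks changes this histogram by $|\#\{i\le n:U_i\le t\}-\lceil nt\rceil|/n$ in $L^1$. Hence, almost surely,
$$
\|\widehat f-f\|_1\to0,\qquad\|\widehat r_{t_j}\widehat f-r_{t_j}f\|_1\to0\quad\text{for every }j.
$$

For $[0,1]$-valued $r,\tilde r$ and densities $f,\tilde f$, we have $\int|r-\tilde r|f\le\|rf-\tilde r\tilde f\|_1+\|f-\tilde f\|_1$. The integral over $x$ in $V$ contains the pair $(r,f)$ twice, at $x$ and at $x_u$. Replacing one occurrence by $(\tilde r,\tilde f)$ therefore changes it by at most
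$$
\|rf-\tilde r\tilde f\|_1+2\|f-\tilde f\|_1 .
$$
Each such integral lies in $[0,1]$, so $V_n\to V$ uniformly on $\mathcal G_{d^*}$. The same bound and the $L^1$ continuity of translations show that $V_n$ and $V$ are continuous.

By (2.1) and (B3), $V(\mathcal S^*)=0$. Conversely, suppose $V(\mathcal S)=0$, and write $x=z+v$ with $z\in\mathcal S$ and $v\in\mathcal S^\perp$. For rational $t$, Fubini's theorem gives $|g_t(z+v)-g_t(z+v')|\le2\omega(t)$ for almost all $(z,v,v')$ with $f(z+v)f(z+v')>0$. Averaging over $v'$ yields
$$
|g_t(X)-\mathbb E\{g_t(X)\mid\Pi_{\mathcal S}X\}|\le2\omega(t)\quad\text{almost surely.}
$$
Since $\mathbb E|r_t(X)-r_{t'}(X)|=|t-t'|$, approximation from below extends this bound to every $t$. Thus $\mathcal S$ is an EDR subspace, and $\mathcal S^*$ is the only zero of $V$ in $\mathcal G_{d^*}$. Compactness completes the proof. ∎

**Proof of Theorem 3.** By (B3) and Lemma 4, eventually $L_n(\mathcal S^*)\le1$, so $\dim\overline{\mathcal S}_n\le d^*$. Every limit point $\mathcal S$ of $\overline{\mathcal S}_n$ has $L(\mathcal S)\le1$ and dimension at most $d^*$. Hence it equals $\mathcal S^*$. Subspaces of different dimensions are at distance at least one, so the dimensions eventually agree. ∎

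### S4. Proof of Theorem 4

For sufficiency, note that any rate can be made positive by adding $t$. If $\mathcal W$ is uniform, Theorem 2 applies with its supremum. If both sets have common orders, Theorem 1(a) applies with those orders. Theorem 3 gives sufficiency in (ii).

For necessity, we suppose that a consistent estimator $\widehat{\mathcal S}_n$ exists and construct a law in the model under which it fails.

**Preliminaries.** We use four facts.

*(F1) If a set of rates has no common order and $u_m$ strictly decreases to zero, then some member $\omega$ satisfies $\omega(u_m)\ge m^{-1/2}$ for infinitely many $m$.* Otherwise every member is bounded near zero by the rate equal to $m^{-1/2}$ on $(u_{m+1},u_m]$.

*(F2) If $\mathcal W$ is not uniform, there is $c\in(0,1/4]$ such that, for every $t_0>0$, some $\omega\in\mathcal W$ is at least $c$ on $[t_0,1]$.* This holds because the supremum of $\mathcal W$ has a positive limit at zero. A tail bias that is at most $c$ and vanishes near $t=0$ is therefore admissible.

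*(F3) Let $X$ have density $f$. Let $G(s,x)$, $s\ge0$, be bounded by $1/2$ in absolute value and $1/2$-Lipschitz in $s$, with $G(0,\cdot)=0$ and $\mathbb EG(s,X)=0$. Then*
$$
\Pr(U\le t\mid X=x)=t\{1+G(\log(1/t),x)\},\qquad Y=-U,
$$
*defines a law, denoted $(f,G)$, with $g_t=1+G(\log(1/t),\cdot)$.* Indeed, the derivative in $t$ is $1+G-\partial_sG\ge0$, and $U$ is uniform. If $G=G'$ for $s\le\ell$, the laws $(f,G)$ and $(f,G')$ are within $e^{-\ell}$ in total variation.

*(F4) An EDR subspace $\mathcal S_0$ is the CES if, for every $u\notin\mathcal S_0^\perp$, the oscillation of $g_t$ under translations by multiples of $u$ does not tend to zero.* Here the oscillation is the essential supremum of the left side of (2.1), maximized over the multiples. By (2.1), no such $u$ is orthogonal to an EDR subspace.

In each construction, *decoy* laws have CES $\mathcal S_b$, and the final law has CES $\mathcal S_a$, with $D(\mathcal S_a,\mathcal S_b)\ge1$. Let $E_n=\{D(\widehat{\mathcal S}_n,\mathcal S_b)<1/2\}$. Consistency gives $\Pr(E_n)\to1$ under each decoy. It suffices to show that $\Pr(E_n)\ge1/2$ infinitely often under the final law.

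**Construction A: known $d$, and $\mathcal W$ has no common order.** Then $\mathcal W$ is not uniform, and we take $c$ from (F2). Let $X\sim N(0,I_p)$ and
$$
a(x)=\frac1d\sum_{i=1}^d\sin x_i,\qquad b(x)=\frac1d\sum_{i=2}^{d+1}\sin x_i .
$$
Put $\mathcal S_a=\operatorname{span}(e_1,\dots,e_d)$ and $\mathcal S_b=\operatorname{span}(e_2,\dots,e_{d+1})$.

Consider sequences $(\alpha_i,\beta_i)_{i\ge0}$ that start at $(0,0)$, with $\alpha_i\in\{0,c\}$ and $\beta_i\in\{0,1/4,1/5,\dots\}$. Linear interpolation gives $G(s,x)=\alpha(s)a(x)+\beta(s)b(x)$, which satisfies (F3). A *history* is a finite sequence of this kind that ends at $(0,0)$. Enumerate the countably many histories.

For a history $\pi$ and $m\ge4$, the decoy continues $\pi$ with $(0,1/m)$ forever. By (F4) its CES is $\mathcal S_b$, and by (F2) it belongs to the model. Choose $n(\pi,m)\ge m$ at which $\Pr(E_n)\ge3/4$ under this decoy.

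Next choose strictly increasing integers $\ell_m$ such that, for each of the first $m$ histories $\pi$, the integer $\ell_m$ exceeds the length of $\pi$ and $n(\pi,m)e^{-\ell_m}\le1/4$. By (F1), some $\omega\in\mathcal W$ satisfies
$$
\omega(e^{-\ell_m-1})\ge m^{-1/2}\quad\text{for infinitely many }m. \tag{S.3}
$$

Build the final sequence recursively. Given the current history $\pi$, choose $m$ as in (S.3), larger than all earlier choices, such that $\pi$ is among the first $m$ histories. Continue with $(0,1/m)$ up to index $\ell_m$. Then append $(0,0),(c,0),(0,0)$, which produces the next history.

For the final law, (S.3) gives $\delta_P(e^{-s},\mathcal S_a)\le\beta(s)\le\omega(e^{-s})$. Also $G(s,\cdot)=ca$ for arbitrarily large $s$. By (F4) the CES is $\mathcal S_a$, and the law is in the model. At each stage its function $G$ agrees with that of the decoy for $s\le\ell_m$. Hence $\Pr(E_{n(\pi,m)})\ge3/4-1/4=1/2$.

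**Construction B: unknown dimension, and $\mathcal W$ is not uniform.** Let $X\sim N(0,I_p)$, take $c$ from (F2), and put
$$
G(s,x)=c\{\min(s,1)\sin x_1+\alpha(s)\sin x_2\},
$$
where $\alpha$ is a sum of tents $(1-|s-j|)_+$, $j\ge1$, with disjoint supports. With finitely many tents, the law is a decoy in the model, with CES $\mathcal S_b=\operatorname{span}(e_1)$. With infinitely many, the CES is $\mathcal S_a=\operatorname{span}(e_1,e_2)$ and its tail bias is zero, so this law is in the model too.

Given the tents chosen so far, take $n$ larger than all earlier choices with $\Pr(E_n)\ge3/4$. Place all later tents beyond $s=\log(4n)$. By (F3), the final law has $\Pr(E_n)\ge1/2$ at every chosen $n$.

**Construction C: $\mathcal M$ has no common order.** Two cases remain, and we treat them together.

- If $d$ is known and $\mathcal W$ is not uniform, take $c$ from (F2), $v=x_{d+1}$ and $a(x)=d^{-1}\sum_{i=2}^d\cos(2\pi x_i)$. Let $\mathcal S_a$ and $\mathcal S_b$ be as in Construction A.
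- If the dimension is unknown and $\mathcal W$ is arbitrary, take $c=1/4$, $v=x_2$ and $a(x)=\cos(2\pi x_1)$. Let $\mathcal S_a=\operatorname{span}(e_1)$ and $\mathcal S_b=\operatorname{span}(e_1,e_2)$.

*Step 1: histories.* Let $\psi_i(v)=(-1)^{\lfloor2^iv\rfloor}$. A *sign function of order $N$* is obtained by dividing $[0,1]$ into $N$ equal cells and assigning the values $\xi_l,-\xi_l$ to the two halves of cell $l$, where $\xi_l\in\{\pm1\}$.

A history of length $j\ge0$ is now a list $(m_i,r_i,\ell_i)_{i\le j}$. Here $m_i\ge8^i$ is an integer, $r_i$ is a sign function whose order is a power of two, and the integers $\ell_i$ satisfy $\ell_i\ge\ell_{i-1}+2$ with $\ell_0=0$. Enumerate these countably many histories. Each defines, on $[0,1]^p$,
$$
f_j(x)=\prod_{i\le j}\Big\{1+\frac{r_i(x_1)\psi_i(v)}{m_i}\Big\},\qquad
G_j(s,x)=c\Big\{\min(s,1)a(x)+\sum_{i\le j}\chi_i(s)r_i(x_1)\Big\},
$$
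where $\chi_i(s)=\min(1,s-\ell_{i-1},\ell_i-s)_+$.

Nonempty products of distinct $\psi_i$ integrate to zero. Thus $f_j$ is a density with values in $[1/2,2]$ on the cube. Under it, the coordinates other than $v$ are jointly uniform and $\psi_{j+1}(v)$ has mean zero. All the laws below therefore satisfy (F3).

*Step 2: decoys.* Put $\chi(s)=\min(1,s-\ell_j)_+$. For a history $\pi$ of length $j$ and an integer $m\ge1$, the decoy is
$$
\big(f_j,\ G_j+cm^{-1}\chi(s)\psi_{j+1}(v)\big).
$$
For large $s$ its function $G$ equals $c(a+\psi_{j+1}/m)$, so its CES is $\mathcal S_b$ by (F4). In the first case its tail bias is at most $c$ and vanishes for $s\ge\ell_j$. In the second case its tail bias is zero. Its density has $L^1$ modulus $O(\|u\|)$, which is $O\{\rho(\|u\|)\}$ for every modulus $\rho$, by concavity. The decoy is therefore in the model.

Choose $n=n(\pi,m)\ge m$ with $\Pr(E_n)\ge7/8$ under the decoy. Let $N=N(\pi,m)$ be a power of two exceeding $8n^2$, $2^{j+1}$, and the orders of $r_1,\dots,r_j$.

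*Step 3: imitating a decoy.* For $m\ge8^{j+1}$ and a sign function $r$ of order $N$, consider
$$
P_r=\big(f_j\{1+r(x_1)\psi_{j+1}(v)/m\},\ G_j+c\chi(s)r(x_1)\big).
$$
Let $H(t,x)=\partial_t[t\{1+G_j(\log(1/t),x)\}]$ and $\lambda(t)=\partial_t\{ct\chi(\log(1/t))\}$. Under $P_r$, the density of $(X,U)$ is
$$
f_j\,(1+r\psi_{j+1}/m)(H+\lambda r).
$$
Take the signs $\xi_l$ independent and uniform. Since $r$ has mean zero over the signs and $r^2=1$, the average of this density is $f_j(H+\lambda\psi_{j+1}/m)$. This is exactly the density of the decoy.

When the $n$ first coordinates fall in distinct cells, the signs involved are independent. On that event, the average of the $n$-sample densities equals the $n$-sample density of the decoy. The event has decoy probability at least $1-n^2/N\ge7/8$. Hence some $r$ satisfies
$$
P_r^{\otimes n}(E_n)\ge3/4. \tag{S.4}
$$

*Step 4: recursion.* Choose $u_m$ strictly decreasing to zero, with $u_m\le1/N(\pi,m)$ for each of the first $m$ histories. By (F1), some $\rho\in\mathcal M$ has $\rho(u_m)\ge m^{-1/2}$ for infinitely many $m$.

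Start from the empty history. Suppose a history $\pi$ of length $j$ and sample sizes $n_1,\dots,n_j$ have been chosen. Select $m$ with $\rho(u_m)\ge m^{-1/2}$, such that $\pi$ is among the first $m$ histories and
$$
m\ge8^{j+2}\max(1,n_1,\dots,n_j).
$$
Set $m_{j+1}=m$, $n_{j+1}=n(\pi,m)$ and $N_{j+1}=N(\pi,m)$. Take $r_{j+1}$ from (S.4). Choose $\ell_{j+1}\ge\ell_j+2$ with $n_{j+1}e^{1-\ell_{j+1}}\le1/8$.

The densities $f_j$ converge uniformly to a density $f_\infty$. For each $s$, the functions $G_j(s,\cdot)$ are eventually equal to a limit $G_\infty(s,\cdot)$. The final law is $P_\infty=(f_\infty,G_\infty)$.

*Step 5: the final law is in the model.* The function $G_\infty$ depends on $x$ only through $\Pi_{\mathcal S_a}x$, so the tail bias of $\mathcal S_a$ is zero. At $s=\ell_{i-1}+1$ we have $G_\infty=c(a+r_i)$. In a direction with nonzero first coordinate, this function has jumps of size $2c$. In any other direction outside $\mathcal S_a^\perp$, it has the fixed positive oscillation of $ca$. By (F4), the CES is $\mathcal S_a$.

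The difference $\Delta_i=f_i-f_{i-1}$ is supported on the unit cube, bounded by $2/m_i$, and constant on grid cubes of side $1/(2N_i)$. By concavity and monotonicity of $\rho$, for $0<\|u\|\le1$,
$$
\|\Delta_i(\cdot+u)-\Delta_i\|_1\le\frac C{m_i}\min(1,N_i\|u\|)\le\frac{C\rho(\|u\|)}{m_i\,\rho(1/N_i)}\le\frac{C\rho(\|u\|)}{\sqrt{m_i}},
$$
where $C$ depends only on $p$. These bounds are summable, and $f_0$ has $L^1$ modulus $O(\|u\|)$. Thus $f_\infty$ satisfies (B1) with this $\rho$.

*Step 6: inconsistency.* The law $P_{r_i}$ used at stage $i$ has predictor density $f_i$, and its function $G$ agrees with $G_\infty$ for $s\le\ell_i-1$. Its total variation distance from $P_\infty$ is therefore at most
$$
\|f_\infty-f_i\|_1+e^{1-\ell_i}\le\sum_{l>i}\frac1{m_l}+\frac1{8n_i}\le\frac1{4n_i}.
$$
By (S.4), $P_\infty^{\otimes n_i}(E_{n_i})\ge1/2$ for every $i$, and $n_i\to\infty$.

Construction A and the first case of Construction C prove necessity in (i). Construction B and the second case of Construction C prove necessity in (ii). ∎

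## References

Aghbalou, A., Portier, F., Sabourin, A. & Zhou, C. (2024), 'Tail inverse regression: dimension reduction for prediction of extremes', *Bernoulli* **30**(1), 503–533.

Bousebata, M., Enjolras, G. & Girard, S. (2023), 'Extreme partial least-squares', *Journal of Multivariate Analysis* **194**, 105101.

Chen, L. & Zeng, J. (in press), 'Dimension reduction for extreme regression via contour projection', *Statistica Sinica*, doi:10.5705/ss.202024.0159.

Chen, L. & Zhou, C. (2026), 'Generalized linear models for extremes: estimation and inference in high dimensions', arXiv:2608.16137.

Dembo, A. & Peres, Y. (1994), 'A topological criterion for hypothesis testing', *The Annals of Statistics* **22**(1), 106–117.

Devroye, L. & Györfi, L. (1985), *Nonparametric Density Estimation: The $L_1$ View*, John Wiley & Sons.

Donoho, D. L. (1988), 'One-sided inference about functionals of a density', *The Annals of Statistics* **16**(4), 1390–1420.

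Einmahl, J. H. J., de Haan, L. & Zhou, C. (2016), 'Statistics of heteroscedastic extremes', *Journal of the Royal Statistical Society Series B* **78**(1), 31–51.

Gardes, L. (2018), 'Tail dimension reduction for extreme quantile estimation', *Extremes* **21**, 57–95.

Lauritzen, S. (2024), 'Total variation convergence preserves conditional independence', *Statistics & Probability Letters* **214**, 110200.

Le Cam, L. & Schwartz, L. (1960), 'A necessary and sufficient condition for the existence of consistent estimates', *The Annals of Mathematical Statistics* **31**(1), 140–150.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009), 'Semiparametric minimax rates', *Electronic Journal of Statistics* **3**, 1305–1321.

Shah, R. D. & Peters, J. (2020), 'The hardness of conditional independence testing and the generalised covariance measure', *The Annals of Statistics* **48**(3), 1514–1538.

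Xu, W., Wang, H. J. & Li, D. (2022), 'Extreme quantile estimation based on the tail single-index model', *Statistica Sinica* **32**(2), 893–914.
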